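# Nonparametric Kriging on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a stationary Gaussian field with unknown mean and covariance be observed once, on an arbitrary countable set of sites in $\mathbb R^N$. We determine exactly when the best predictor at an unobserved point can be learned without a covariance model: either the sites accumulate at that point, or every lag entering the kriging equations recurs at infinity. The result covers all isotropic fields in dimension $N\ge2$, and all fields whose variogram has a sill and, off the lattice, a prescribed modulus of continuity. It rests on an error bound for the empirical variogram which is computed from the data and is valid under arbitrary Gaussian dependence. We also show that, without normality, the kriging predictor cannot be learned even on a complete lattice.

*Index Terms* — **Kriging, Random fields, Sampling design, Variogram, Universal consistency.**

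*AMS Classification*: **62M20, 62M30, 62G20.**

## 1 Introduction

Kriging predicts a random field at an unsampled location by a linear combination of the observations. For a Gaussian field it is the best of all predictors. Its weights, however, depend on the covariance, which has to be estimated from the single realization that is being interpolated (see Cressie [9]). This is usually done within a parametric model. We ask for which arrangements of the sites it can be done with no model.

Existing answers concern particular designs. For a time series observed on its whole past, Bhansali [4] learns the linear predictor under regularity conditions, while Ornstein [15], Morvai, Yakowitz and Györfi [14] and Algoet [1] learn the conditional expectation of a general stationary process. In space, Biau and Cadre [5], whose paper is our starting point, prove the consistency of a kernel predictor. Their field need not be Gaussian, but it is Markovian with a known vicinity, it mixes at a given rate, and it is observed on a rectangle with a bounded hole. Kriging with a nonparametric estimate of the second-order structure is studied on regular grids by Gupta and Hidalgo [11] and by Siviero, Chautru and Clémençon [16]. Hall and Patil [12] estimate covariances from irregular sites. For sites that fill a bounded domain, the effect of a wrong covariance is analyzed by Yakowitz and Szidarovszky [18], Stein [17] and Kirchner and Bolin [13]. We know of no earlier condition on the design that is both necessary and sufficient for learning the kriging predictor.

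Let $(Z_x)_{x\in\mathbb R^N}$ be a stationary Gaussian field, and place the point to be predicted at the origin. A *design* is any countably infinite set $\mathcal S\subset\mathbb R^N\setminus\{0\}$. The kriging predictor and the kriging variance are
$$m=\mathbf E[Z_0\mid Z_s,\ s\in\mathcal S],\qquad \sigma^2=\mathbf E(Z_0-m)^2 .$$
A *predictor* is a sequence $(\hat Z_n)$ of Borel functions, each of finitely many observations $Z_s$, $s\in\mathcal S$. It may depend on $\mathcal S$, but not on the law of the field. When the data are collected on finite sets increasing to $\mathcal S$, one uses the last term up to which the sequence can be computed. The following terms are used throughout.

- A *lag* is a nonzero difference of two points of $\mathcal S\cup\{0\}$.
- A vector $h\ne0$ is *recurrent* if there are $x_i,y_i\in\mathcal S$ with $\|x_i\|\to\infty$ and $x_i-y_i\to h$.
- A distance $d>0$ is *recurrent* if there are $x_i,y_i\in\mathcal S$ with $\|x_i\|\to\infty$ and $\|x_i-y_i\|\to d$.

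Our main result, Theorem 3.1, states that one predictor can converge to $m$ for all the fields under consideration if and only if
$$0\in\overline{\mathcal S}\quad\text{or}\quad\text{every lag is recurrent}.\tag{1.1}$$
For isotropic fields, lags are replaced by their lengths. The two alternatives are what is really needed from infill and from increasing-domain sampling, respectively. No Markov property, mixing rate or spectral density is assumed, and the design may be as sparse as one wishes.

The difficulty is that consistent estimation of each covariance does not give consistent kriging. The kriging systems grow and may be nearly singular, so one must know how accurate the estimates are before using them. No rate is available in advance, because correlations may decay arbitrarily slowly. Cross-validation is not available either, because the configuration of sites around the origin may occur nowhere else. The obstacle is real: for non-Gaussian fields, no procedure learns the best linear predictor, even on the design of [5] (Theorem 3.2). For Gaussian fields we overcome it by showing that the sample kurtosis of the increments controls the error of the empirical variogram, whatever their correlations.

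Section 2 establishes this error bound and its optimality. Section 3 contains the characterization, its consequences, and the results showing that its hypotheses cannot be dropped. The theorems are proved in Section 4.

## 2 Variance estimation under arbitrary dependence

### 2.1 Notation

Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with an arbitrary, possibly singular, covariance matrix. Its variances $v_i=\mathbf EX_i^2$ are thought of as approximations of a number $v\ge0$ to be estimated. We set
$$\hat v=\frac1n\sum_{i=1}^nX_i^2,\qquad T=\hat v^2-\frac1{3n}\sum_{i=1}^nX_i^4,\qquad \Delta^2=\frac1n\sum_{i=1}^n(v_i-v)^2 .\tag{2.1}$$

### 2.2 An observable error bound

Correlation is known to distort the empirical distribution of normal variables (Azriel and Schwartzman [2]). We need a converse: when no distortion is seen, $\hat v$ can be trusted.

**Theorem 2.1** *There is an absolute constant $C_0\ge1$ such that, for every $n$, every covariance matrix and every $u\ge1$,*
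$$\mathbf P\Big((\hat v-v)^2>u\,(|T|+\Delta^2)\Big)\le C_0\,u^{-1/5}.$$

In particular, if all the $v_i$ equal $v$, the interval $\hat v\pm(C_0/\alpha)^{5/2}|T|^{1/2}$ contains $v$ with probability at least $1-\alpha$, whatever the correlations.

### 2.3 Optimality

For independent variables, $T=\mathrm O_{\mathbf P}(n^{-1/2})$, so this interval has length $\mathrm O_{\mathbf P}(n^{-1/4})$. The exponent cannot be improved.

**Theorem 2.2** *Let $\alpha<1/2$. There is $\beta>0$ such that the following holds for all large $n$. Let $J=J(X_1,\dots,X_n)$ be an interval that contains the common variance with probability at least $1-\alpha$, for every centered Gaussian vector with equal variances. Then, for some $v\in[1/2,2]$, independent $\mathcal N(0,v)$ variables satisfy*
$$\mathbf P\big(\mathrm{length}(J)\ge\beta n^{-1/4}\big)\ge\beta .$$

## 3 Spatial prediction

### 3.1 Hypotheses and main result

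Unless otherwise stated, a *field* is a stationary Gaussian field with an unknown constant mean and an unknown covariance
$$c=c_0+\tau\mathbf 1_{\{0\}},$$
where $c_0$ is a continuous covariance and $\tau\ge0$ is a nugget effect. Its variogram is $\gamma(h)=c(0)-c(h)$. We fix a nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\to0$, and we consider the following hypotheses.

(**H1**) $\gamma(h)$ has a limit as $\|h\|\to\infty$.

(**H2**) For some unknown constant $C$ and all $h,h'$, one has $|c_0(h)-c_0(h')|\le C\,\omega(\|h-h'\|)$.

(**H3**) $N\ge2$ and $c(h)$ depends only on $\|h\|$.

Hypothesis (**H1**) says that the variogram has a sill. The choice $\omega(t)=\max(t,1/\log(e+1/t))$ in (**H2**) covers all Hölder covariances at once. Under (**H3**), neither (**H1**) nor (**H2**) is assumed.

**Theorem 3.1** *Let $\mathcal S$ be any design, and let $\mathcal C$ be the class of all fields satisfying* (**H1**)-(**H2**) *(resp.* (**H3**)*). The following are equivalent.*

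(*i*) *Some predictor satisfies $\mathbf E(\hat Z_n-m)^2\to0$ for every field in $\mathcal C$.*

(*ii*) *Some predictor satisfies $\hat Z_n\to m$ in probability for every field in $\mathcal C$.*

(*iii*) *Either $0\in\overline{\mathcal S}$, or every lag (resp. the length of every lag) is recurrent.*

*When they hold, there are also estimators $\hat\sigma_n^2$ that converge in probability to $\sigma^2$ for every field in $\mathcal C$.*

Under (*i*), the risk $\mathbf E(\hat Z_n-Z_0)^2$ tends to $\sigma^2$, the smallest risk attainable with the true law and all the observations. We claim neither a rate nor almost sure convergence, and the constants below are not tuned for practical use.

### 3.2 The predictor

If $0\in\overline{\mathcal S}$, we take the sample mean and the sample variance of the field at the first $n$ terms of a sequence of distinct sites tending to $0$.

Suppose now that the second alternative in (*iii*) holds. Write $\mathcal S=\{s_1,s_2,\dots\}$, $s_0=0$, $U_j=Z_{s_j}-Z_{s_1}$ and $\mathbf U_k=(U_1,\dots,U_k)^\top$. Let $\Gamma_k$ be the covariance matrix of $\mathbf U_k$, and let $g_k=\mathbf E[U_0\mathbf U_k]$. Their entries are
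$$\mathbf EU_iU_j=\gamma(s_i-s_1)+\gamma(s_j-s_1)-\gamma(s_i-s_j).\tag{3.1}$$
They involve only $\gamma(0)=0$ and the values of $\gamma$ on the set $\mathcal L_k$ of lags between $s_0,\dots,s_k$. Regularized kriging from $k$ sites is defined by
$$\lambda_k=(\Gamma_k+k^{-1}I)^{-1}g_k,\qquad m_k=Z_{s_1}+\lambda_k^\top\mathbf U_k,\qquad \sigma_k^2=2\gamma(s_1)-g_k^\top\lambda_k .\tag{3.2}$$

For each lag $h$, Lemma 4.1 provides pairs of sites $(x_i,y_i)$ that imitate $h$ farther and farther away. Let $\hat\gamma_n(h)$ and $T_n(h)$ be the statistics $\hat v$ and $T$ of (2.1), computed from
$$X_i=(Z_{x_i}-Z_{y_i})/\sqrt2,\qquad i\le n.$$
Thus $\hat\gamma_n$ is Matheron's classical estimator (see [9]). Replacing $\gamma$ by $\hat\gamma_n$ in (3.1) and (3.2) defines $\hat\Gamma_{n,k}$, $\hat g_{n,k}$, $\hat\lambda_{n,k}$, $\hat m_{n,k}$ and $\hat\sigma^2_{n,k}$. We put $\hat\lambda_{n,k}=0$ if the matrix to be inverted is singular.

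The number of sites is selected by the kurtosis:
$$k_n=\max\Big\{k\le n:\ \max_{h\in\mathcal L_k}|T_n(h)|+\frac1n\le2^{-7k}\Big\},\tag{3.3}$$
with $k_n=1$ if no $k\ge1$ qualifies. Finally, $\hat Z_n$ is $\hat m_{n,k_n}$ truncated to $[-k_n,k_n]$, and $\hat\sigma_n^2=\max(0,\hat\sigma^2_{n,k_n})$.

### 3.3 Consequences

On a lattice, hypothesis (**H2**) disappears.

**Corollary 3.1** *Let $\mathcal S\subset\mathbb Z^N$. A predictor that is consistent (in mean square, or in probability) for all stationary Gaussian fields on $\mathbb Z^N$ satisfying* (**H1**) *exists if and only if every lag is the difference of infinitely many pairs of sites.*

**Proof of Corollary 3.1** A covariance $c$ on $\mathbb Z^N$ extends to the Lipschitz covariance
$$h\mapsto\sum_{i\in\mathbb Z^N}c(i)\prod_{j=1}^N(1-|h_j-i_j|)^+$$
on $\mathbb R^N$, which has the same limit at infinity. So the fields in question are exactly the restrictions of those satisfying (**H1**)-(**H2**), and Theorem 3.1 applies. ■

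The condition holds for an orthant with a bounded hole, which is the design of [5]. It fails for the nonzero integer points of the two axes of the plane. There, every lag between a site and the origin recurs, but the lag $(1,-1)$ between two sites does not.

**Corollary 3.2** *Under* (**H1**)-(**H2**) *(resp.* (**H3**)*), the kriging predictor can be learned at every point outside $\mathcal S$ if and only if $\mathcal S$ is dense or every nonzero vector (resp. every positive distance) is recurrent.*

**Proof of Corollary 3.2** Sufficiency follows from Theorem 3.1 by translation. Conversely, suppose that $\mathcal S$ is not dense, and fix $s\in\mathcal S$. Applied at the points outside $\overline{\mathcal S}$, the theorem shows that $x-s$ is recurrent for all $x\notin\overline{\mathcal S}$ and all $x\in\mathcal S\setminus\{s\}$. A nonzero limit of recurrent vectors is recurrent, which covers the remaining $x\ne s$. The isotropic case is identical. ■

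Almost every sample of a homogeneous Poisson process satisfies this condition. So does $\bigcup_i\{x_i,x_i+h_i\}$ when $(h_i)$ is dense, however fast $\|x_i\|\to\infty$. No design with a positive minimum spacing does. This supports the practice of adding close pairs to a regular network (Diggle and Lophaven [10]).

**Corollary 3.3** *Assume* (*iii*)*, and let $z_\alpha$ be the normal quantile of order $1-\alpha/2$. For every field in $\mathcal C$ with $\sigma>0$,*
$$\mathbf P\big(|Z_0-\hat Z_n|\le z_\alpha\hat\sigma_n\ \big|\ Z_s,\ s\in\mathcal S\big)\to1-\alpha\quad\text{in probability}.$$

**Proof of Corollary 3.3** The conditional law of $Z_0$ is $\mathcal N(m,\sigma^2)$. The pair $(\hat Z_n,\hat\sigma_n)$ is a function of the observations, and it tends to $(m,\sigma)$ in probability. ■

### 3.4 The role of the hypotheses

Kriging is often presented as a second-order method that needs no distributional assumption. This is no longer so when the covariance has to be learned. Let $e_1$ be the first coordinate vector.

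**Theorem 3.2** *Let $\mathcal S\subset\mathbb Z^N\setminus\{0\}$ contain $je_1$ for all large $j$. Consider the centered, strictly stationary, ergodic fields on $\mathbb Z^N$, not necessarily Gaussian, that have a bounded spectral density and satisfy $\mathbf E\exp(aZ_0^2)<\infty$ for some $a>0$. No predictor converges in probability, for all these fields, to the orthogonal projection of $Z_0$ on the closed linear span of $(Z_s)_{s\in\mathcal S}$.*

On a half-line, therefore, the best nonlinear predictor can be learned [1, 14, 15] while the best linear one cannot.

Hypothesis (**H1**) cannot be removed. Every lag of $\mathcal S=\mathbb Z\setminus3\mathbb Z$ recurs. Consider the standardized Gaussian sequences of period 3 with correlation $\rho\in\{0,1/2\}$ between distinct residues. Their laws on $\mathcal S$ are equivalent, so a limit in probability is the same under both. Yet $m=\rho(Z_1+Z_2)/(1+\rho)$ depends on $\rho$.

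Finally, although $\omega$ is arbitrary, (**H2**) cannot be replaced by continuity alone.

**Theorem 3.3** *Suppose that $\mathcal S$ has a positive minimum spacing and that its points are linearly independent over $\mathbb Q$. Then no predictor converges in probability to $m$ for all fields satisfying* (**H1**).

For example, move the points of $\mathbb Z^N\setminus\{0\}$ by independent uniform vectors of $[-1/4,1/4]^N$. With probability 1, Theorem 3.3 applies and, by the Borel–Cantelli lemma, (1.1) holds. On this design every modulus of continuity has a consistent predictor, but no predictor serves all moduli.

## 4 Proofs

Below, $C$ stands for a positive constant that may change at each occurrence.

### 4.1 Proof of Theorem 2.1

Since $\mathbf EX_i^4=3v_i^2$, we have $\mathbf ET=\mathbf E\hat v^2-n^{-1}\sum_iv_i^2$. Expanding the square gives the identity
$$\mathbf E(\hat v-v)^2=\mathbf ET+\Delta^2 .\tag{4.1}$$

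We use the inequality of Carbery and Wright ([7], Theorem 8). It gives an absolute constant $C$ such that every polynomial $Q$ of degree at most 4 in finitely many independent standard normal variables satisfies
$$\mathbf P(|Q|<\varepsilon\,\mathbf E|Q|)\le C\varepsilon^{1/4},\qquad\varepsilon>0.$$
The statistic $T$ is such a polynomial. For $\varepsilon\le1$, the probability to be bounded is thus at most
$$\mathbf P(|T|<\varepsilon\,\mathbf E|T|)+\mathbf P\big((\hat v-v)^2>u\varepsilon(\mathbf E|T|+\Delta^2)\big)\le C\varepsilon^{1/4}+\frac1{u\varepsilon},$$
by (4.1) and Markov's inequality. Take $\varepsilon=u^{-4/5}$. ■

### 4.2 Proof of Theorem 2.2

Let $\delta=(1-2\alpha)/4$ and $D=\lceil A\sqrt n\rceil$, where $A$ is a large constant. Take $\xi$ standard normal in $\mathbb R^D$ and $\theta_1,\dots,\theta_n$ uniform on the unit sphere, all independent. Put $X_i=\theta_i^\top\xi$. Given the $\theta_i$, the vector $X$ is Gaussian with unit variances. Hence $\mathbf P(1\in J(X))\ge1-\alpha$.

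Given $\xi$, the $X_i$ are independent copies of $\sqrt V\,Y$, where $V=\|\xi\|^2/D$ and $Y$ has a density proportional to $(1-y^2/D)_+^{(D-3)/2}$. By the Gaussian logarithmic Sobolev inequality (see [6]), the Kullback–Leibler divergence of $Y$ from $\mathcal N(0,1)$ is at most half the relative Fisher information, namely
$$\frac12\,\mathbf E\,\frac{Y^2(3-Y^2)^2}{(D-Y^2)^2}\le\frac C{D^2}.$$
The last bound follows from the Cauchy–Schwarz inequality. Indeed, the moments of $Y$ are bounded in $D$, and $1-Y^2/D$ has the Beta$((D-1)/2,1/2)$ law, whose moment of order $-4$ is bounded for $D\ge10$.

Let $X'$ have independent $\mathcal N(0,V)$ coordinates given $V$. By Pinsker's inequality, the total variation distance between $X$ and $X'$ is at most $C\sqrt n/D$, which is less than $\delta$ for large $A$. Since $\mathbf P(V\in J(X'))\ge1-\alpha$, the interval $J(X')$ contains both $1$ and $V$ with probability at least $3\delta$.

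By the central limit theorem, for small $\beta\le\delta$ and large $n$, we have $V\in[1/2,2]$ and $|V-1|\ge\beta n^{-1/4}$ with probability at least $1-\delta$. Intersecting the two events and conditioning on $V$ gives the result. ■

### 4.3 Proof of Theorem 3.1

Clearly (*i*) implies (*ii*).

#### 4.3.1 Proof that (iii) implies (i)

Suppose first that $0\in\overline{\mathcal S}$. We may write $Z=W+\nu$, where $W$ is mean-square continuous and $\nu$ is an independent white noise of variance $\tau$. Along distinct sites tending to $0$, the sample mean tends to $W_0$ in $L^2$, and the sample variance tends to $\tau$ in probability. In particular $W_0$ is a function of the observations. Hence $m=W_0$ and $\sigma^2=\tau$, which settles this case.

From now on we assume the second alternative in (*iii*). We use three lemmas, which are proved after the main argument.

**Lemma 4.1** *Hypothesis* (**H3**) *implies* (**H1**)*. Moreover, for each lag $h$ one can choose sites $x_i\ne y_i$, not depending on the field, such that $\|x_i-y_i\|\le\|h\|+1$, $\|x_i-x_j\|\ge i$ for $j<i$, and*
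$$|\gamma(x_i-y_i)-\gamma(h)|\le C\,2^{-i}$$
*for every field in $\mathcal C$. The constant depends on the field, but not on $h$ or $i$.*

**Lemma 4.2** *One has $k_n\to\infty$ in probability.*

**Lemma 4.3** *As $l\to\infty$, one has $\sup_{k\ge l}|m_k-m|\to0$ in $L^2$ and $\sigma_l^2\to\sigma^2$.*

Fix a field in $\mathcal C$. By Lemma 4.1, the quantity $\Delta^2$ attached to $v=\gamma(h)$ is at most $C/n$, uniformly in $h$. Apply Theorem 2.1 with $u=2^{5k}$ to each $h\in\mathcal L_k$. This gives events $B_{n,k}$ with
$$\mathbf P(B_{n,k})\le C_0(k+1)^22^{-k},\tag{4.2}$$
outside which
$$(\hat\gamma_n(h)-\gamma(h))^2\le C\,2^{5k}\big(|T_n(h)|+1/n\big)\quad\text{for all }h\in\mathcal L_k.$$

Let $k\ge2$, and work on the event $G_{n,k}=\{k_n=k\}\setminus B_{n,k}$. By (3.3), $|\hat\gamma_n-\gamma|\le C2^{-k}$ on $\mathcal L_k$. Therefore
$$\|\hat\Gamma_{n,k}-\Gamma_k\|+\|\hat g_{n,k}-g_k\|\le Ck2^{-k}.$$
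For $k$ at least some $l_0\ge2$ depending only on the field, $\hat\Gamma_{n,k}+k^{-1}I$ then has an inverse of norm at most $2k$. Also $\|g_k\|\le Ck^{1/2}$, $\|\lambda_k\|\le Ck^{3/2}$, and
$$\hat\lambda_{n,k}-\lambda_k=(\hat\Gamma_{n,k}+k^{-1}I)^{-1}\big(\hat g_{n,k}-g_k-(\hat\Gamma_{n,k}-\Gamma_k)\lambda_k\big).$$
It follows that, on $G_{n,k}$ and for $k\ge l_0$,
$$\|\hat\lambda_{n,k}-\lambda_k\|\le Ck^42^{-k},\qquad|\hat\sigma_{n,k}^2-\sigma_k^2|\le Ck^52^{-k}.\tag{4.3}$$
Taking the truncation into account, we obtain on the same event
$$|\hat Z_n-m|\le R_k:=|m_k-m|+Ck^42^{-k}\|\mathbf U_k\|+(|m|-k)^+ .$$

We always have $|\hat Z_n-m|\le k_n+|m|$. Hence, for $l\ge l_0$,
$$\mathbf E(\hat Z_n-m)^2\le\mathbf E\big[(l+|m|)^2\mathbf 1_{\{k_n<l\}}\big]+\mathbf E\sup_{k\ge l}R_k^2+\sum_{k\ge l}\mathbf E\big[(k+|m|)^2\mathbf 1_{B_{n,k}}\big].$$
The second term tends to 0 as $l\to\infty$, by Lemma 4.3 and the bound $\mathbf E\|\mathbf U_k\|^2\le Ck$. So does the third, uniformly in $n$, by (4.2) and the Cauchy–Schwarz inequality. For fixed $l$, the first term tends to 0 as $n\to\infty$, by Lemma 4.2. This proves (*i*).

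Finally, $\bigcup_{k\ge l}G_{n,k}$ has probability close to 1 when $l$, and then $n$, are large. By (4.3) and Lemma 4.3, $\hat\sigma_n^2\to\sigma^2$ in probability. ■

**Proof of Lemma 4.1** Under (**H1**)-(**H2**), recurrence lets us choose the pairs one after the other, with the stated geometric properties and with $\omega(\|x_i-y_i-h\|)\le2^{-i}$.

Under (**H3**), Bochner's theorem gives $c_0(h)=\int_{[0,\infty)}\Omega(t\|h\|)\,F(\mathrm dt)$. Here $F$ is a finite measure, and $\Omega$ is the characteristic function of one coordinate of a uniform point on the unit sphere. Since $N\ge2$, $\Omega$ vanishes at infinity. Thus $c_0(h)\to F(\{0\})$, and (**H1**) holds. As $\Omega$ is also continuous,
$$\sup_{t\ge0}|\Omega(at)-\Omega(t)|\to0\quad\text{as }a\to1.$$
Choose the pairs so that this supremum is at most $2^{-i}$ for $a=\|x_i-y_i\|/\|h\|$. The bound follows with $C=c_0(0)$. ■

**Proof of Lemma 4.2** Fix a lag $h$. For $j<i$,
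$$2\,\mathbf EX_iX_j=\gamma(x_i-y_j)+\gamma(y_i-x_j)-\gamma(x_i-x_j)-\gamma(y_i-y_j).$$
By (**H1**), this tends to 0 as $i\to\infty$, uniformly in $j<i$. Wick's formula gives $|\mathrm{Cov}(X_i^p,X_j^p)|\le C|\mathbf EX_iX_j|$ for $p=2,4$. So the variances of the second and fourth sample moments tend to 0. Their means tend to $\gamma(h)$ and $3\gamma(h)^2$, whence $T_n(h)\to0$ in probability. Each $\mathcal L_k$ is finite, so $\mathbf P(k_n\ge k)\to1$. ■

**Proof of Lemma 4.3** We first show that
$$m=Z_{s_1}+\mathbf E[U_0\mid U_j,\ j\ge1].\tag{4.4}$$
Take one of the sequences $(x_i)$ of Lemma 4.1, and let $\bar Z_n=n^{-1}\sum_{i\le n}Z_{x_i}$. If $c_\infty$ is the limit of $c$ at infinity, then $\mathrm{Cov}(\bar Z_n,\bar Z_{n'})\to c_\infty$ as $n,n'\to\infty$. So $\bar Z_n$ has a limit $\xi$ in $L^2$, and $\mathrm{Cov}(\xi,Z_x)=c_\infty$ for all $x$. Hence $\xi$ is independent of $(U_j)_{j\ge0}$. Moreover, $\xi-Z_{s_1}$ is a limit of averages of the $U_j$, $j\ge1$. Up to null sets, the observations therefore generate the same $\sigma$-field as $\xi$ and $(U_j)_{j\ge1}$. This gives (4.4).

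Let $(b_j)$ be independent standard Brownian motions, independent of $Z$. Consider the filtration
$$\mathcal G_k=\sigma\big(U_j+b_j(t):\ 1\le j\le k,\ t\ge1/k\big).$$
The Brownian increments after time $1/k$ are independent of $Z$ and of the $b_j(1/k)$. Gaussian regression thus gives
$$V_k:=\mathbf E[U_0\mid\mathcal G_k]=\lambda_k^\top\big(\mathbf U_k+(b_j(1/k))_{j\le k}\big),\qquad\mathbf E(U_0-V_k)^2=\sigma_k^2 .$$
The limit $\sigma$-field is generated by all the $U_j$ and $b_j$, $j\ge1$. By (4.4), the martingale $V_k$ converges in $L^2$ to $V_\infty=m-Z_{s_1}$. Hence $\sigma_k^2\to\sigma^2$ and, by Doob's inequality, $\sup_{k\ge l}|V_k-V_\infty|\to0$ in $L^2$. Since $m_k-m=\mathbf E[V_k-V_\infty\mid Z]$, Jensen's inequality completes the proof. ■

#### 4.3.2 Proof that (ii) implies (iii)

We exhibit fields that have equivalent laws on $\mathcal S$ but different kriging predictors. Equivalence of Gaussian measures is a standard tool in this subject [17]. We use the Feldman–Hájek theorem in the following form (see [6]). Let $(K_s)_{s\in\mathcal S}$ have a dense span in a Hilbert space. Let $A,A'$ be bounded, positive, boundedly invertible operators whose difference is Hilbert–Schmidt. Then the centered Gaussian laws on $\mathbb R^{\mathcal S}$ with covariances $\langle K_s,AK_{s'}\rangle$ and $\langle K_s,A'K_{s'}\rangle$ are equivalent.

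Assume that (*ii*) holds and (*iii*) fails. Then $0\notin\overline{\mathcal S}$, and some lag $h=a-b$, with $a\in\mathcal S$ and $b\in\mathcal S\cup\{0\}$, is not recurrent (resp. has a length that is not recurrent). Consequently $\{h,-h\}$ (resp. the sphere of radius $\|h\|$) has an open neighborhood $O$ such that the pairs $x,y\in\mathcal S$ with $x-y\in O$ form a bounded set.

Choose an even (resp. radial) function $\zeta\in C_c^\infty(O)$, with $0\le\zeta\le1$ and $\zeta=1$ near $h$. Fix integers $\ell>N/2+1$ and $L>\max(2N,\ell)$. Put $q=\zeta^L$ and $q_a=q(\cdot-a)$. Let $p\in C_c^\infty(\mathbb R^N)$ be radial and equal to 1 on the support of $q_a$. The constants below do not depend on the parameter $r\in(0,1]$.

*Step 1: a family of covariances.* Let $\mathcal X$ be the Sobolev space of order $\ell$ on $\mathbb R^N$, with the inner product
$$\langle f,g\rangle=\sum_{j=0}^\ell r^{2j}\int D^jf\cdot D^jg ,$$
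where $D^j$ is the tensor of derivatives of order $j$. With $P(\theta)=\sum_{j=0}^\ell\|\theta\|^{2j}$, its reproducing kernel is $K_x=K(\cdot-x)$, where
$$K(x)=(2\pi)^{-N}\int\frac{e^{i\theta\cdot x}}{P(r\theta)}\,\mathrm d\theta .$$
Let $\mathcal H$ be the closed span of $(K_s)_{s\in\mathcal S}$, and $\Pi$ the orthogonal projection onto it. Then $\mathcal H^\perp$ consists of the functions that vanish on $\mathcal S$.

We have $K(x)=r^{-N}K^{(1)}(x/r)$, where $K^{(1)}$ is the kernel for $r=1$. The function $K^{(1)}$ is smooth off the origin and decreases rapidly at infinity with all its derivatives. Take $\chi\in C_c^\infty$ equal to 1 near $0$ and vanishing on $\mathcal S$. Then
$$\|\Pi K_0\|\le\|(1-\chi)K_0\|\to0\quad\text{as }r\to0.\tag{4.5}$$

For $g\in\{p,q\}$, let $M_g$ be the Fourier multiplier $\hat g(\theta)P(r\theta)$. It is self-adjoint on $\mathcal X$, its norm is at most $C$, and $M_gK_x=g(\cdot-x)$. For small $|u|$ and $|t|$, the operator $A_{u,t}=I+uM_p+tM_q$ is at least $I/2$, and
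$$\langle K_x,A_{u,t}K_y\rangle=(K+up+tq)(x-y).$$
This covariance is Lipschitz, vanishes at infinity, and is radial in the isotropic case. It therefore defines a centered field in $\mathcal C$. Let $\mathbf P_{u,t}$ be its law on $\mathbb R^{\mathcal S}$.

The map $K_s\mapsto Z_s$ extends linearly and continuously to an injective map $f\mapsto Z(f)$ from $\mathcal H$ into $L^2(\mathbf P_{u,t})$. The kriging predictor is $Z(f_{u,t})$, where $f_{u,t}\in\mathcal H$ is the unique solution of
$$\Pi A_{u,t}(K_0-f_{u,t})=0.\tag{4.6}$$

*Step 2: equivalence.* By the choice of $O$, there is $\chi_1\in C_c^\infty$ such that
$$q(x-y)=\chi_1(x)\chi_1(y)q(x-y)\quad\text{for }x,y\in\mathcal S.$$
The right side is smooth and compactly supported on $\mathbb R^{2N}$. It thus belongs to $\mathcal X\otimes\mathcal X$, and equals $\langle K_x,BK_y\rangle$ for some Hilbert–Schmidt operator $B$. So $\Pi M_q\Pi=\Pi B\Pi$ is Hilbert–Schmidt, and $\mathbf P_{u,t}$ is equivalent to $\mathbf P_{u,0}$.

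Limits in probability are the same under equivalent laws. This applies to the limits defining $Z(f)$, and to the limit of the predictor in (*ii*). Hence $f_{u,t}=f_{u,0}$, and we write $f_u$ for this element. Subtracting two instances of (4.6) and taking the inner product with $K_a$, we get
$$\langle q_a,f_u\rangle=q(a)\quad\text{for all small }|u|.\tag{4.7}$$
Note that $f_0=\Pi K_0$ and $\|q_a\|\le C$. If $b=0$, then $q(a)=1$, and (4.7) at $u=0$ contradicts (4.5) for small $r$.

*Step 3: the case $b\in\mathcal S$.* By (4.6), the derivative of $f_u$ at $u=0$ is
$$\psi=\Pi\varphi,\qquad\text{where }\varphi=p-M_pf_0 .$$
We have $\|\psi\|\le C$, and (4.7) gives $\langle q_a,\psi\rangle=0$.

Since $M_pf_0(x)=\langle f_0,p(\cdot-x)\rangle$, (4.5) shows that $\varphi\to p$ uniformly as $r\to0$, together with its derivatives up to order $\ell$. For small $r$, therefore, $1/2\le\varphi\le2$ on the support of $q_a$. We set $w=q_a/\varphi$ there and $w=0$ elsewhere. On $\mathcal S$ we have $\psi=\varphi$, hence $w\psi=q_a$. Thus $q_a-w\psi\in\mathcal H^\perp$, and
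$$\langle w\psi,\psi\rangle=0.\tag{4.8}$$

Write $z=\zeta(\cdot-a)$. Then $w\ge z^L/2$ and, for $1\le j\le\ell$,
$$r^j|D^jw|\le Cr^jz^{L-j}\le C\big(r^{1/2}z^L+r^{L/2}\big).$$
For the last inequality, distinguish the cases $z\ge r^{1/2}$ and $z<r^{1/2}$. Put $e=\sum_{j=0}^\ell r^{2j}|D^j\psi|^2$, so that $\int e\le C$. For small $r$, Leibniz's rule gives
$$\langle w\psi,\psi\rangle\ge\int\Big(\frac{z^L}2-Cr^{1/2}z^L-Cr^{L/2}\Big)e\ \ge\ \frac14\int z^Le-Cr^{L/2}.$$

On the ball $B(b,r)$ we have $z=1$ for small $r$, and $\psi(b)=\varphi(b)\ge1/2$. The rescaled Sobolev inequality $\psi(b)^2\le Cr^{-N}\int_{B(b,r)}e$ then yields
$$\langle w\psi,\psi\rangle\ge r^N/C-Cr^{L/2}.$$
Since $L>2N$, this is positive for small $r$, contradicting (4.8). ■

### 4.4 Proof of Theorem 3.2

This proof and the next follow a scheme familiar from Bailey [3]: wait until the predictor has settled, then alter the field in a way that it cannot yet detect.

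For $l\ge0$, let $(a_j^{(l)})_{j\in\mathbb Z}$ be the Fourier coefficients of the indicator of $\{2^{-l-1}\pi<|\theta|\le2^{-l}\pi\}$. They are real, and $\sum_j(a^{(l)}_j)^2=2^{-l-1}$. Define
$$Y^{(l)}_x=\sum_ja^{(l)}_jA^{(l)}_{x-je_1}\eta^{(l)}_{x-je_1},\qquad x\in\mathbb Z^N,$$
where the $\eta^{(l)}_x$ are independent standard normal variables, $A^{(0)}\equiv1$, and
$$A_x^{(l)}=q_l^{-1/2}\,\mathbf 1_{\{G^{(l)}_x>t_l\}}\quad\text{for }l\ge1.$$
Here $G^{(l)}_x$ is the standardized sum of a further independent Gaussian white noise over the cube $x+\{1,\dots,L_l\}^N$. The level $t_l$ is such that $\mathbf P(G_x^{(l)}>t_l)=q_l:=1/(20l^2)$. The integers $L_l$ will be chosen below.

Put $Z^{[k]}=\sum_{l\le k}Y^{(l)}$ and $Z=\sum_{l\ge0}Y^{(l)}$. These fields are shift-equivariant functions of an i.i.d. field, hence stationary and ergodic. Given the $A^{(l)}$, they are Gaussian with variance at most $1/2+\sum_{l\ge1}2^{-l-1}/q_l<\infty$. So the moment condition holds.

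The variables $A^{(l)}_x\eta^{(l)}_x$ are orthonormal. Thus $Z$ has a constant spectral density, and its best linear predictor is $0$. The spectral density of $Z^{[k]}$ is bounded, and that of the sequence $(Z^{[k]}_{je_1})_j$ vanishes on an interval. By the Szegő–Kolmogorov theorem, this sequence lies in the closed span of any of its tails. The best linear predictor for $Z^{[k]}$ is therefore $Z_0^{[k]}$ itself.

Suppose that $(\hat Z_n)$ is consistent for all the fields of the theorem, and that $L_1,\dots,L_k$ have been chosen. The variable $Z^{[k]}_0$ has an independent $\mathcal N(0,1/2)$ summand, so $\mathbf P(|Z_0^{[k]}|>1/4)>2/3$. Hence there is $n_k\ge k$ such that
$$\mathbf P\big(|\hat Z_{n_k}(Z^{[k]})|>1/5\big)>1/2 .$$
Let $F_k$ be the finite set of sites used by $\hat Z_{n_k}$. The restriction of $Y^{(0)}$ to $F_k$ is a nondegenerate Gaussian vector. So the function
$$y\mapsto\mathbf P\big(|\hat Z_{n_k}(Y^{(0)}+y)|>1/5\big)$$
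is Lipschitz on $\mathbb R^{F_k}$, say with constant $\Lambda_k$.

For fixed $l\ge1$ and $x$, the correlation of $G^{(l)}_x$ and $G^{(l)}_0$ tends to 1 as $L_l\to\infty$. By dominated convergence,
$$\mathbf E\big[(Y_x^{(l)})^2\mathbf 1_{\{A^{(l)}_0=0\}}\big]=q_l^{-1}\sum_j(a_j^{(l)})^2\,\mathbf P\big(A^{(l)}_{x-je_1}\ne0,\ A^{(l)}_0=0\big)\to0 .$$
We can therefore choose the $L_l$ inductively so that
$$\Lambda_k\,\mathbf E\big[\|Y^{(l)}|_{F_k}\|\,\mathbf 1_{\{A_0^{(l)}=0\}}\big]\le2^{-l}/10\quad\text{for all }k<l.$$
The probability that $A^{(l)}_0\ne0$ for some $l\ge1$ is at most $\sum_lq_l<1/10$. Conditioning on everything but $Y^{(0)}$, we obtain for every $k$
$$\mathbf P\big(|\hat Z_{n_k}(Z)|>1/5\big)\ge\frac12-\frac1{10}-\frac1{10}.$$
So $\hat Z_n(Z)$ does not tend to 0, a contradiction. ■

### 4.5 Proof of Theorem 3.3

All fields in this paragraph are centered. Let $\mathcal B$ be the set of nonzero, continuous, compactly supported covariances. Let $b\in\mathcal B$ and $\tau>0$. Since the sites have a positive minimum spacing, the matrix $(b(s-s'))+\tau I$ is bounded and boundedly invertible on $\ell^2(\mathcal S)$. The kriging predictor for the covariance $b+\tau\mathbf 1_{\{0\}}$ is then $\sum_s\lambda_sZ_s$, with weights $\lambda\in\ell^2(\mathcal S)$.

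We shall use Riesz products, which also serve in Chandgotia and Weiss [8] to build Gaussian counterexamples in prediction. If $|\varepsilon_i|\le1/2$, the measure
$$\kappa=\mathop{\ast}_{i=1}^M\big(\delta_0+\varepsilon_i\delta_{t_i}+\varepsilon_i\delta_{-t_i}\big)\tag{4.9}$$
has a nonnegative Fourier transform, so $\kappa*b$ is a covariance. The proof of the following lemma comes at the end of the paragraph.

**Lemma 4.4** *Let $b\in\mathcal B$ and $\tau,\eta,\Lambda>0$. There is $b^+\in\mathcal B$ with $\|b^+-b\|_\infty\le\eta$ whose weights, for the nugget $\tau$, satisfy $\|\lambda\|_1>\Lambda$.*

Suppose that $(\hat Z_n)$ is consistent under (**H1**). Starting from any $b_0\in\mathcal B$, we construct $b_k\in\mathcal B$ by induction.

Given $b_{k-1}$ and a small $\eta_k\le2^{-k}$, apply the lemma with $\eta=\eta_k$, $\tau=1+\eta_k$ and $\Lambda=2k\eta_k^{-1/2}$. Choose a finite set $F\subset\mathcal S$ on which $\lambda_s\ne0$ and such that $\sum_{s\in F}|\lambda_s|>\Lambda$. Form (4.9) with the points of $F$ and with $\varepsilon_s=\mathrm{sign}(\lambda_s)/2$. By linear independence, the matrix $D=(\kappa\{s-s'\})_{s,s'\in\mathcal S}$ equals $\frac34I+\varepsilon\varepsilon^\top$ on $F\times F$, and agrees with the identity elsewhere.

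Let $\mathbf P$ and $\mathbf Q$ be the Gaussian laws on $\mathbb R^{\mathcal S}$ with covariance matrices
$$(b^+(s-s'))+I+\eta_kI\qquad\text{and}\qquad(b^+(s-s'))+I+\eta_kD.$$
They are convolutions of one law with two equivalent laws, so they are equivalent. By consistency, $\hat Z_n\to\sum_s\lambda_sZ_s$ in probability under $\mathbf P$, hence under $\mathbf Q$. Under $\mathbf Q$, this limit is Gaussian with variance at least $\eta_k\Lambda^2/4=k^2$. Thus, for some $n_k\ge k$,
$$\mathbf Q\big(|\hat Z_{n_k}|>k/2\big)>1/2.\tag{4.10}$$

Take $\beta\in\mathcal B$ with $\beta(0)=1$. If its support is small enough, then $|\kappa*\beta|\le1$, and $(\kappa*\beta)(s-s')=D_{s,s'}$ for all sites $s,s'$ used by $\hat Z_{n_k}$. Set $b_k=b^++\eta_k\,\kappa*\beta$. Then $\|b_k-b_{k-1}\|_\infty\le2\eta_k$, and (4.10) holds for the field with covariance $b_k+\mathbf 1_{\{0\}}$.

In finite dimension, a nondegenerate Gaussian law is continuous in total variation as a function of its covariance. So (4.10) persists on a uniform neighborhood of $b_k$. Choose the later $\eta_j$ so small that the uniform limit $b_\infty$ lies in all these neighborhoods. Then $b_\infty$ is a continuous covariance that vanishes at infinity. For the field with covariance $b_\infty+\mathbf 1_{\{0\}}$, the sequence $(\hat Z_n)$ is not bounded in probability. This is a contradiction. ■

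**Proof of Lemma 4.4** Let $\varepsilon=\min(1/2,\ \eta/b(0),\ 1/(2\Lambda))$. Choose $t_1,\dots,t_M\in\mathcal S$ growing so fast that the translates of the support of $b$ by the points $\sum_ia_it_i$, $a_i\in\{-2,\dots,2\}$, are pairwise disjoint. Let $b^+=\kappa*b$, with all $\varepsilon_i=\varepsilon$ in (4.9). Then $b^+(0)=b(0)$ and $\|b^+-b\|_\infty\le\varepsilon b(0)\le\eta$.

Consider the measure $\sum_i\delta_{t_i}*\kappa-M\varepsilon\kappa$. Take a point $\sum_ia_it_i$ with coefficients in $\{-1,0,1\}$, of which $J$ are nonzero and $J_+$ equal 1. The mass at this point is $J_+\varepsilon^{J-1}-J\varepsilon^{J+1}$, which lies in $[-1,1]$. The other atoms have one coefficient equal to 2, and mass at most 1. Hence
$$\Big|\sum_{i=1}^Mb^+(x-t_i)-M\varepsilon\,b^+(x)\Big|\le b(0)\quad\text{for all }x.\tag{4.11}$$

Suppose that $\|\lambda\|_1\le\Lambda$, and put $\rho(x)=b^+(x)-\sum_s\lambda_sb^+(x-s)$. The kriging equations read $\rho(s)=\tau\lambda_s$ for $s\in\mathcal S$. Summing them over the $t_i$ and using (4.11), we find
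$$M\varepsilon\rho(0)\le\tau\Lambda+(1+\Lambda)b(0).\tag{4.12}$$

On the other hand, write $Z=W+\nu$, where $W$ has covariance $b^+$ and $\nu$ is the nugget noise. Then $\rho(0)=\mathbf E(W_0-m)^2\ge\tau\|\lambda\|_2^2$. It follows that
$$\rho(0)\ge b(0)-\Lambda\varepsilon b(0)-\|\lambda\|_2\,\|b|_{\mathcal S}\|_2\ge\frac{b(0)}2-\|b|_{\mathcal S}\|_2\sqrt{\rho(0)/\tau}.$$
So $\rho(0)$ is bounded below by a positive constant that does not depend on $M$. This contradicts (4.12) for large $M$. ■
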